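# The Accuracy of Sharp Bounds for the Probability of the Union of Events Based on an Arbitrary Set of Binomial Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming gives sharp bounds for the probability of the union of $n$ events when the binomial moments $S_k$, $k\in K$, are known. Their worst-case accuracy is understood for $K=\{1,\dots,m\}$. We determine its order for every proper subset $K$ of $\{1,\dots,n\}$ that contains 1. If $m+1$ is the first missing order, the largest gap between the bounds is $\exp(-\Theta(m^2/N))$, where $N\le n$ is an explicit sum formed from the higher orders in $K$. The largest ratio of the bounds is of the order $\sum_{j\le n}\exp(-2\sum_{k\in K,\,k\le j}1/k)$. All implied constants are absolute. Thus density $1/2$ is critical, and the odd orders determine the probability of the union within a factor of order $\log n$, and no better. If the number of occurring events is unimodal with known mode $M$, the largest gap is $\exp(-\Theta(m^2/N))/(M+1)$, up to constant factors. The proofs rest on a quantitative form of a completeness theorem of Fuchs.

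**AMS subject classifications:** 60E15, 90C05, 41A30, 30B60.

**Key words:** Binomial moment problem, approximate inclusion-exclusion, non-consecutive moments, discrete unimodality, Müntz systems.

---

## 1. Introduction

Consider events $A_1,\dots,A_n$. Let $\nu$ count how many of them occur, and write $p_j=P(\nu=j)$. The binomial moments of the events are

$$S_k=\sum_{i_1<\dots<i_k}P(A_{i_1}\cdots A_{i_k})=\sum_{j=0}^n\binom jk p_j ,\qquad S_0=1 .$$

By inclusion-exclusion, $S_1,\dots,S_n$ together determine the probability $1-p_0$ of the union. Suppose that $S_k$ is available only for the orders $k$ in a set $K\subset\{1,\dots,n\}$. The best lower and upper bounds are then the optimum values of the LP

$$\min(\max)\sum_{j=1}^n p_j\quad\text{subject to}\quad\sum_{j=0}^n\binom jk p_j=S_k\ \ (k\in K\cup\{0\}),\qquad p_j\ge0 .\tag{1.1}$$

Prékopa, Subasi and Subasi [19] studied this problem, with consecutive as well as non-consecutive orders, under the additional constraint

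$$p_0\le\dots\le p_M,\qquad p_M\ge\dots\ge p_n ,\tag{1.2}$$

where the mode $M$ is known. They compared several choices of $K$ numerically. Since the bounds approximate the probability of the union only when they are close, one would like to know how their distance depends on $n$, $K$ and $M$.

Call two distributions on $\{0,\dots,n\}$ *equivalent* if they have the same $S_k$ for all $k\in K$. Put

$$\Delta=\max\,(p_0-q_0),\qquad R=\sup\frac{1-q_0}{1-p_0},$$

where $p,q$ run over the equivalent pairs (with $p_0<1$ in the second formula). These are the largest gap and the largest ratio between the two bounds in (1.1), over all possible values of the moments. Let $\Delta_M$ be the largest gap when $p$ and $q$ also satisfy (1.2).

These quantities do not change if all individual intersection probabilities of the orders $k\in K$ are known. Indeed, if $\nu$ is drawn from $p$ and a uniformly chosen set of $\nu$ events occurs, then every $k$-fold intersection has probability $S_k/\binom nk$.

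The computation of the bounds in (1.1) goes back to Dawson and Sankoff [7], Kwerel [15], Prékopa [18] and Boros and Prékopa [4]. Shape constraints other than (1.2) are treated by Chen et al. [6]. The accuracy of the bounds has been studied for $K=\{1,\dots,m\}$. Linial and Nisan [16] showed that $R$ is then of the order $n/m^2$ for $m\le\sqrt n$. Kahn, Linial and Samorodnitsky [13] found $\log(1/\Delta)$ for larger $m$ up to a logarithmic factor, and its exact order $m^2/n$ follows from Buhrman et al. [5]. Sherstov [20] and de Wolf [8] treated other symmetric functions of the events. For general lists of intersections, Kaski, Mannila and Mohapatra [14] proved that the sharp bounds are NP-hard to compute, and Gao and Gao [10] estimated the number of adaptive queries needed. These results do not give the order of $\log(1/\Delta)$ or of $R$ for a general set $K$.

A related uniqueness question is classical. Agnew [1] studied bounded sequences whose even or odd differences at 0 vanish. Boas and Pollard [3] connected such questions, for an infinite set of orders $\lambda$, with the completeness of the functions $t^\lambda e^{-t}$ in $L^2(0,\infty)$. Fuchs [9] proved that, for separated exponents, completeness holds if and only if

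$$\int_1^\infty t^{-2}\exp\Big(2\sum_{\lambda\le t}\frac1\lambda\Big)\,dt=\infty ;$$

see [2] for extensions. Exponentials of the same kind occur in Newman's Müntz–Jackson theorem [17].

Our purpose is to find the accuracy of the sharp bounds for every finite $n$ and every $K$. If no order is missing, the bounds coincide. The easy case $1\notin K$ is settled in Section 6. We therefore assume that $1\in K\ne\{1,\dots,n\}$. Let

$$\Lambda=\{1,\dots,n\}\setminus K,\qquad m=\min\Lambda-1,$$

$$N=\sum_{j=1}^n\exp\Big(-2\sum_{k\in K,\ m<k\le j}\frac1k\Big),\qquad D=\frac{m^2}{N}.\tag{1.3}$$

Then $m<N\le n$, with $N=n$ for consecutive orders. Throughout, $c$ and $C$ denote positive absolute constants that may change from one occurrence to the next, and $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 1.1.** *For every $n$ and every proper subset $K$ of $\{1,\dots,n\}$ containing 1,*

$$e^{-CD}\le\Delta\le e^{-cD},\tag{1.4}$$

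$$R=\frac1{1-\Delta}\ \asymp\ \sum_{j=1}^n\exp\Big(-2\sum_{k\in K,\ k\le j}\frac1k\Big).\tag{1.5}$$

In other words, the moments above the first missing order have the effect of reducing the number of events from $n$ to $N$.

**Theorem 1.2.** *Under the same assumptions, for every $0\le M\le n$,*

$$\frac{c\,e^{-CD}}{M+1}\le\Delta_M\le\frac{C\,e^{-cD}}{M+1}.$$

The number $D$ also tells how many of the probabilities $p_0,p_1,\dots$ can be recovered together.

**Theorem 1.3.** *Under the same assumptions, any two equivalent distributions satisfy $\sum_{j\le cD}|p_j-q_j|\le Ce^{-cD}$. For every integer $d\ge C(1+D)$ there are two equivalent distributions with disjoint supports, each of which has mass at least $1-2^{-d}$ on $\{0,\dots,d\}$.*

The paper proceeds as follows. Section 2 characterizes $R$ by an extremal problem. Section 3 contains the quantitative form of Fuchs's theorem. The upper and lower estimates in Theorems 1.1 and 1.3 are proved in Sections 4 and 5, and Theorem 1.2 is proved in Section 6. Section 7 applies the results to the choice of moments, and Section 8 gives examples.

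## 2. Characterization of the largest ratio of the bounds

Let $\mathcal V$ be the space of real sequences $Q(j)=\sum_{k\in K}c_k\binom jk$, $0\le j\le n$. Call $h\in\mathbb R^{n+1}$ a *null vector* if $\sum_j\binom jkh_j=0$ for all $k\in K\cup\{0\}$. Equivalently, there are numbers $b_\lambda$ with

$$\sum_{j=0}^nh_j(1-w)^j=\sum_{\lambda\in\Lambda}b_\lambda w^\lambda .\tag{2.1}$$

The difference of two equivalent distributions is a null vector. So is $h_j=(-1)^j\binom\lambda j$ for each $\lambda\in\Lambda$. Hence every $a\in\mathcal V$ satisfies

$$\sum_j(-1)^j\binom\lambda j a_j=0,\qquad\lambda\in\Lambda .\tag{2.2}$$

**Lemma 2.1.** *We have*

$$R=\frac1{1-\Delta}=\min\{z:\ \text{some }Q\in\mathcal V\text{ satisfies }1\le Q(j)\le z\text{ for }1\le j\le n\}.$$

**Proof.** The LP on the right is feasible, since $Q(j)=j$ belongs to $\mathcal V$. Let $z,Q$ be optimal. For equivalent $p,q$,

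$$1-q_0\le\sum_j q_jQ(j)=\sum_j p_jQ(j)\le z(1-p_0).$$

Thus $R\le z$ and $\Delta\le1-1/z$.

By LP duality there are $x_j,y_j\ge0$, $1\le j\le n$, with $\sum x_j=z$, $\sum y_j=1$ and $\sum_j(x_j-y_j)\binom jk=0$ for $k\in K$. The distributions $q=(0,x/z)$ and $p=(1-1/z,\,y/z)$ attain both bounds. $\square$

We shall use Descartes' rule for binomial coefficients: *a nonzero linear combination of $\kappa$ of the sequences $\binom{\cdot}{k}$, $k\ge 0$, has at most $\kappa-1$ sign changes on the nonnegative integers.* This reflects the total nonnegativity of the Pascal matrix [11, 18], which also underlies [19].

For a direct proof, write $Q'(j)=Q(j+1)-Q(j)$ and use induction on the largest order. The sequence $Q$ consists of the partial sums of $Q(0),Q'(0),Q'(1),\dots$, and forming partial sums does not increase the number of sign changes. Passing to $Q'$ lowers every order by one, and it removes a term if $Q(0)\neq0$.

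We also need the following alternation theorem.

**Theorem 2.2.** [12] *Let $U$ be a $\kappa$-dimensional subspace of $C[a,b]$ whose members change sign at most $\kappa-1$ times. Then every $f\in C[a,b]$ has a best uniform approximation $u\in U$ such that $f-u$ takes the values $\pm\|f-u\|$, with alternating signs, at $\kappa+1$ points.*

**Theorem 2.3.** *Every $Q\in\mathcal V$ satisfies*

$$(R-1)\,|Q(1)|\le2\max_{1\le j\le n}|Q(j)| .\tag{2.3}$$

*Moreover, there is $Q_*\in\mathcal V$ with $1\le Q_*(j)\le\min(j,R)$ for $1\le j\le n$.*

**Proof.** Let $\kappa=|K|$. Let $\rho$ be the least value of $\max Q-\min Q$, taken on $\{1,\dots,n\}$, among all $Q\in\mathcal V$ with $Q(1)=1$. The sequence $(0,1,\dots,1)$ violates (2.2), so $\rho>0$. Dividing the optimal $Q$ of Lemma 2.1 by $Q(1)$ shows that $\rho\le R-1$. We prove that equality holds, which gives (2.3).

Apply Theorem 2.2 on $[1,n]$ to $f(x)=x$. For $U$ take the span of the constant 1 and the piecewise linear interpolants of $\binom jk$, $k\in K\setminus\{1\}$. We obtain a minimizer $Q_*$ that takes its two extreme values alternately at points $1\le j_0<\dots<j_\kappa\le n$. By piecewise linearity these points may be taken to be integers.

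For $l=1,\dots,\kappa$ choose an integer $e_l\in[j_{l-1},j_l)$ at which $Q_*'$ has the sign of $Q_*(j_l)-Q_*(j_{l-1})$. These points account for all $\kappa-1$ sign changes that $Q_*'$ can have. Since $Q_*'(0)=1$, it follows that $Q_*'\ge0$ on $[0,e_1]$. Hence

$$Q_*(j_1)>Q_*(j_0)\ge Q_*(1)=1 .$$

The minimum of $Q_*$ is therefore 1, and its maximum is $Q_*(j_1)=1+\rho$. Lemma 2.1 gives $R\le1+\rho$, so $R=1+\rho$.

It remains to prove that $Q_*(j)\le j$. This is clear if $\kappa=1$. Let $\kappa\ge2$, and suppose that $Q_*'(e)>1$ for some $0<e<j_1$. Along $0<e<e_2<\dots<e_\kappa$ the values of $Q'_*$ then rise and fall alternately, so $Q_*''$ has at least $\kappa-1$ sign changes. This is impossible, because $Q_*''$ has at most $\kappa-1$ terms. Thus $Q_*(j)\le j$ for $j\le j_1$. For $j>j_1$ we have $Q_*(j)\le Q_*(j_1)\le j_1$. $\square$

## 3. Bounds for analytic functions with prescribed zeros

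Write $s=\sigma+iy$ and $r=|s|$, and put $0^0=1$. Call a finite set $E\subset[1/2,\infty)$ *admissible* if its points are at least 1 apart. Define

$$\psi_E(r)=\exp\Big(2\sum_{\lambda\in E,\ \lambda\le r}\frac1\lambda\Big),\qquad L_E(r)=\int_r^\infty\frac{\psi_E(t)}{t^2}\,dt,\qquad H_E(s)=\prod_{\lambda\in E}\frac{\lambda-s}{\lambda+s}\,e^{2s/\lambda}.$$

We omit the subscript when the set is clear. An admissible set has at most $2r$ points in $(0,r]$, and

$$1\le\psi(r)\le e^{8r},\qquad\psi(2r)\le e^8\psi(r),\qquad\sum_{\lambda>r}\frac r{\lambda^2}\le3 .\tag{3.1}$$

The product $H$, the next lemma and the use of Mellin transforms come from Fuchs [9]. We prove the lemma because we need constants independent of $E$.

**Lemma 3.1.** *Let $E$ be admissible and $\sigma\ge0$. Then $|H(s)|\le(C\psi(r))^\sigma$. If $\operatorname{dist}(s,E)\ge1/4$, then also $|H(s)|\ge(c\psi(r))^\sigma$.*

**Proof.** We may assume that $s\notin E$. Put

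$$g_\lambda=\log\Big|\frac{\lambda+s}{\lambda-s}\Big|=\operatorname{artanh}\frac{2\lambda\sigma}{\lambda^2+r^2}=\frac12\log\Big(1+\frac{4\lambda\sigma}{|\lambda-s|^2}\Big)\ge0 .$$

Then

$$g:=\sigma\log\psi(r)-\log|H(s)|=\sum_{\lambda\le r}g_\lambda+\sum_{\lambda>r}\Big(g_\lambda-\frac{2\sigma}\lambda\Big).$$

Since $g_\lambda\ge2\sigma/\lambda-2\sigma r^2/\lambda^3$, (3.1) gives $g\ge-6\sigma$. This is the first assertion.

For the second we show that $g\le C\sigma$, using $g_\lambda\le2\lambda\sigma/|\lambda-s|^2$. If $\lambda>2r$, then $g_\lambda-2\sigma/\lambda\le16\sigma r/\lambda^2$, and these terms sum to at most $24\sigma$. There are $J\le4r$ remaining points.

If $|y|\ge r/2$, each remaining point has $g_\lambda\le16\sigma/r$. If $|y|<r/2$, then $\sigma\ge r/2$, and we use the fact that the $l$th nearest point of $E$ is at distance at least $l/4$ from $s$. The remaining $g_\lambda$ then sum to at most $\log((12r)^J/J!)\le12r\le24\sigma$. $\square$

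The following theorem is our main tool.

**Theorem 3.2.** *Let $E$ be admissible and nonempty.*

(a) *If $F$ is analytic for $\sigma\ge0$, vanishes on $E$ and satisfies $|F(s)|\le\sigma^\sigma$, then*

$$|F(x)|\le\big(C\psi(x)/L(x)\big)^x,\qquad x>0 .$$

(b) *Let $T\ge L(\min E)$ and $E'\subset E$. There is a function $F$, analytic for $\sigma\ge0$, real on the real axis and vanishing on $E'$, such that*

$$|F(s)|\le e^{1+1/T}\sigma^\sigma\quad(\sigma\ge0),\qquad|F(x)|\ge(c/T)^x\quad\big(x>0,\ \operatorname{dist}(x,E')\ge\tfrac14\big).$$

**Proof.** (a) The function $G=F/H$ is analytic for $\sigma\ge0$. We first show that

$$|G(s)|\le(C\sigma/\psi(r))^\sigma .\tag{3.2}$$

Outside the discs $|s-\lambda|<1/4$ this follows from Lemma 3.1. On such a disc, $\sigma$ and $r$ lie in $[\lambda/2,3\lambda/2]$. By (3.1), $\log(\sigma/\psi(r))$ is $O(\lambda)$ there and varies by $O(1)$. Hence the logarithm of the right side of (3.2) varies by $O(\lambda)=O(\sigma)$. The maximum principle extends (3.2) to the disc, with a larger $C$.

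Put $\omega(r)=\psi(r)/L(r)$. This function is increasing and right-continuous. It satisfies $\omega(r)\le r$, with equality for $r\ge\max E$. Since $L(2r)\ge L(r)/2$, (3.1) gives $\omega(2r)\le C\omega(r)$. We claim that

$$|G(s)|\le(C/L(r))^\sigma,\qquad\sigma>0 .\tag{3.3}$$

Together with Lemma 3.1, this proves (a).

If $\sigma\le\omega(r)$, then (3.3) follows from (3.2). It remains to treat the bounded open set $\Omega=\{s\ne0:\sigma>\omega(r)\}$, for which we construct a harmonic majorant. Let

$$\Pi(s,t)=\frac12\Big(\frac1{|s-it|^2}+\frac1{|s+it|^2}\Big)=\frac{r^2+t^2}{(r^2+t^2)^2-4t^2y^2}.$$

We have $\sigma\int_0^\infty\Pi\,dt=\pi/2$, and

$$\Pi-\frac1{t^2}\ge-\frac{r^2}{t^4}\quad(t>0),\qquad\Pi-\frac1{t^2}\le\frac{16r^2}{3t^4}\quad(t\ge2r).\tag{3.4}$$

Therefore the function

$$V(s)=-\sigma\log L(1)+\sigma\int_0^\infty\Big(\frac{\mathbf 1_{t>1}}{t^2}-\Pi(s,t)\Big)\omega(t)\,dt$$

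is well defined and harmonic for $\sigma>0$. Since $\omega(t)/t^2=-(\log L)'(t)$ almost everywhere,

$$V(s)+\sigma\log L(r)=\sigma\int_0^\infty\Big(\frac{\mathbf 1_{t>r}}{t^2}-\Pi(s,t)\Big)\omega(t)\,dt .$$

To bound this from above, discard the range $t\le r$ and use (3.4) with $\omega(t)\le t$. To bound it from below, use $\omega(t)\le\omega(2r)$ for $t\le2r$, and (3.4) with $\omega(t)\le t$ for $t\ge 2r$. The result is

$$-\frac\pi2\,\omega(2r)-\sigma\le V(s)+\sigma\log L(r)\le\sigma .\tag{3.5}$$

At a boundary point $s\ne0$ of $\Omega$ we have $\omega(r/2)\le\sigma\le\omega(r)$, so $\omega(2r)\le C\sigma$. By (3.2) and (3.5),

$$\log|G(s)|\le\sigma\log(C/L(r))\le V(s)+C\sigma .$$

At the origin $|G(0)|\le1$. Also $V(s)\to0$ as $s\to0$, by (3.5) and $1/r\le L(r)\le\psi(\max E)/r$. The maximum principle for subharmonic functions now gives $\log|G|\le V+C\sigma$ throughout $\Omega$. The upper bound in (3.5) yields (3.3).

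(b) Let $\eta(t)=\lfloor\psi(t)/T\rfloor$ for $t\ge\min E$, and $\eta(t)=0$ otherwise. Let $t_1,t_2,\dots$ be the finitely many jump points of $\eta$, each repeated according to the size of the jump. Then

$$\sum_l\frac1{t_l}=\int_0^\infty\frac{\eta(t)}{t^2}\,dt\le1 .$$

Let $A$ be the constant in the upper bound of Lemma 3.1, and put

$$F(s)=(AT)^{-s}H_{E'}(s)\prod_l(1+s/t_l)^{-3}.$$

At $s=x>0$ the last product is at least $e^{-3x}$. The lower bound for $|F(x)|$ therefore follows from Lemma 3.1.

For $\sigma\ge0$ each factor of the product has modulus at most 1. If $t_l\le r$, its modulus is at most $2^{-3/2}<1/e$. With $X=\psi_E(r)/T$ we have $\eta(r)\ge X-1-1/T$ for all $r$. As $\psi_{E'}\le\psi_E$,

$$|F(s)|\le X^\sigma e^{-\eta(r)}\le e^{1+1/T}X^\sigma e^{-X}\le e^{1+1/T}\sigma^\sigma .\qquad\square$$

**Lemma 3.3.** *Let $\Phi$ be analytic for $\sigma\ge0$, with $|\Phi(s)|\le(\sigma/6)^\sigma|1+s|^{-2}$. Then the function*

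$$f(x)=\frac1{2\pi}\int_{-\infty}^\infty\Phi(iy)\,x^{-1-iy}\,dy,\qquad x>0,$$

*satisfies $|f(x)|\le e^{-2x}/x$, and $\int_0^\infty x^af(x)\,dx=\Phi(a)$ for all $a>0$.*

**Proof.** The line of integration can be moved to any $\sigma\ge0$. Taking $\sigma=2x$ gives the bound. Taking $\sigma=a$ and applying Fourier inversion in the variable $\log x$ gives the identity. $\square$

We now relate these notions to (1.3). Put $W=L_\Lambda(m+1)$, and let $\theta_j$ be the $j$th term of the sum defining $N$. For $m<j\le n$,

$$\psi_\Lambda(j)=\theta_j\exp\Big(2\sum_{k=m+1}^j\frac1k\Big)\asymp\frac{\theta_jj^2}{m^2}.$$

Hence $W\asymp m^{-2}\big(\sum_{j=m+1}^n\theta_j+n\theta_n\big)$. Now $N=m+\sum_{j=m+1}^n\theta_j$, $n\theta_n\le N$ and $W\ge1/(m+1)$. It follows that

$$W\asymp\frac1D .\tag{3.6}$$

The sum in (1.5) is of the order $\sum_{j\le m}j^{-2}+(N-m)/m^2\asymp1+W$. Thus the estimate in (1.5) is equivalent to $R\asymp1+W$.

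## 4. Upper bounds for the gap

We use the Laguerre polynomials $\ell_j(x)=\sum_k(-1)^k\binom jkx^k/k!$. They satisfy $|\ell_j(x)|\le e^{x/2}$ for $x\ge0$ [21, (7.21.3)]. Termwise integration and Vandermonde's identity give

$$\gamma_j(s):=(-1)^j\,\Gamma(1+s)\binom sj=\int_0^\infty x^se^{-x}\ell_j(x)\,dx,\qquad\sigma>-1 .\tag{4.1}$$

**Theorem 4.1.** $R\le C(1+W)$.

**Proof.** Take $F$ from Theorem 3.2(b) with $E'=E=\Lambda$ and $T=1+W$. The function

$$\Phi(s)=e^{-2}\,6^{-s}\,s\,(1+s)^{-3}F(s)$$

satisfies the assumption of Lemma 3.3. With the corresponding $f$, define

$$Q(j)=\sum_{k=1}^n(-1)^k\frac{\Phi(k)}{k!}\binom jk=\int_0^\infty(\ell_j(x)-1)f(x)\,dx,\qquad0\le j\le n .$$

Since $\Phi$ vanishes on $\Lambda$, we have $Q\in\mathcal V$. Also $|Q(1)|=|\Phi(1)|\ge c/(1+W)$. By (2.3) it suffices to prove that $|Q(j)|\le2$.

Write $f=(1-e^{-x})f+e^{-x}f$. The first part contributes at most $\int_0^\infty2e^{x/2}e^{-2x}dx=4/3$ in absolute value. By Fubini's theorem the second part contributes $\frac1{2\pi}\int\Phi(iy)I_j(y)\,dy$, where

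$$I_j(y)=\int_0^\infty(\ell_j(x)-1)e^{-x}x^{-1-iy}\,dx=\Gamma(-iy)\Big[\prod_{l=1}^j\Big(1+\frac{iy}l\Big)-1\Big],\qquad y\ne0 .$$

The last equality follows from (4.1) by continuing $\gamma_j-\gamma_0$ analytically to $\sigma>-2$.

The Weierstrass product gives $|\Gamma(-iy)|\prod_{l\ge1}|1+iy/l|=1/|y|$, so $|I_j(y)|\le2/|y|$. Since $|\Phi(iy)|\le|y|(1+y^2)^{-3/2}$, the second contribution is at most $2/\pi$ in absolute value. Finally, $4/3+2/\pi<2$. $\square$

**Theorem 4.2.** *Let $h$ be a null vector and $B=\sum_j|h_j|(1+j)^{-2}$. Then*

$$|h_j|\le C\,7^je^{-cD}B,\qquad0\le j\le n .$$

**Proof.** If $W\ge1$, then $D\le C$ and the assertion is trivial. Let $W<1$, and denote the polynomial (2.1) by $Z(w)$.

If $w=1/u$ with $\operatorname{Re}u=3/4$, then $|w|\le4/3$ and $|1-w|^2=1-|w|^2/2$. Hence $|w|^4|1-w|^j\le C(1+j)^{-2}$, and so $|w^4Z(w)|\le CB$. The polynomial

$$\varphi(x)=\sum_{\lambda\in\Lambda}b_\lambda\frac{x^{\lambda+5}}{(\lambda+5)!}$$

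has Laplace transform $u^{-6}Z(1/u)$. Inversion along $\operatorname{Re}u=3/4$ gives

$$|\varphi(x)|\le CBe^{3x/4},\qquad x\ge0 .\tag{4.2}$$

Next we estimate the coefficients of $\varphi$. Write $x\varphi(x)=\sum_{\mu\in E}a_\mu x^\mu$, where $E=\Lambda+6$. Since $\psi_E\le\psi_\Lambda$, we have $L_E(\min E)\le W$. Fix $\mu\in E$, and take $F$ from Theorem 3.2(b) with $T=W$ and $E'=E\setminus\{\mu\}$. Apply Lemma 3.3 to

$$\Phi(s)=e^{-1-1/W}6^{-s}(1+s)^{-2}F(s).$$

By (4.2),

$$|a_\mu\Phi(\mu)|=\Big|\int_0^\infty x\varphi(x)f(x)\,dx\Big|\le CB .$$

Since $1/W\le m+1\le\mu$, we have $|\Phi(\mu)|\ge(c/W)^\mu$. Thus $|a_\mu|\le B(C_1W)^\mu$ with an absolute constant $C_1$.

Put $X=1/(2C_1W)$. For $0\le x\le X$,

$$|\varphi(x)|\le BX^{-1}\sum_{\mu\in E}2^{-\mu}\le CB\,2^{-m}.$$

Use this estimate on $[0,X]$ and (4.2) on $[X,\infty)$. As $m\ge D$ and $X\asymp D$, we obtain

$$|u^{-6}Z(1/u)|\le CB\,(2^{-m}+e^{-X/8})\le CBe^{-cD},\qquad\operatorname{Re}u\ge7/8 .$$

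For $|z|\le1/7$, the number $u=1/(1-z)$ satisfies $\operatorname{Re}u\ge7/8$ and $|u|\le7/6$. Hence $|\sum_j h_jz^j|\le CBe^{-cD}$ on this disc. Cauchy's estimate completes the proof. $\square$

For $h=p-q$ we have $B\le2$. Summing the estimate of Theorem 4.2 over $j$ up to a small constant multiple of $D$ proves the first assertion of Theorem 1.3.

The case $j=0$ gives $\Delta\le Ce^{-cD}$. This implies the upper bound in (1.4), with a smaller $c$, when $D$ exceeds a suitable absolute constant. For the remaining values of $D$, Theorem 4.1 gives $R\le C/D$, so $\Delta=1-1/R\le e^{-cD}$.

## 5. Lower bounds for the gap

**Lemma 5.1.** *For $\sigma\ge1/2$ and $j\ge0$,*

$$|\gamma_j(s)|\le(C\sigma)^\sigma\,|1+s|^7\,(1+j)^{-1-\min(\sigma,2)} .$$

**Proof.** By (4.1),

$$|\gamma_j(s)|\le2^{\sigma+1}\Gamma(\sigma+1),\qquad\sigma>-1 .\tag{5.1}$$

This settles $j\le3$. Let $j\ge4$.

*Case 1.* Let $\sigma\ge3$. Apply the identity $\gamma_j(s)=-(s^2/j)\gamma_{j-1}(s-1)$ three times, and then use (5.1).

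*Case 2.* Let $1/2\le\sigma\le3$. Write

$$\gamma_j(s)=\frac{\Gamma(1+s)}{\Gamma(-s)}\cdot\frac{\Gamma(j-s)}{j!}.$$

By Stirling's formula, the first factor has modulus at most $C|1+s|^{2\sigma+1}$. The second has modulus at most $\Gamma(j-\sigma)/j!\le Cj^{-1-\sigma}$. $\square$

The next theorem shows that vanishing differences of the orders in $\Lambda$ restrict the differences of lower order.

**Theorem 5.2.** *Let $1/2\le\beta\le2$, and let $d$ be an integer with $\beta<d\le m$. If $a_0,\dots,a_n$ satisfy (2.2), then*

$$d!\,\Big|\sum_j(-1)^j\binom dja_j\Big|\le C^d\,W^{\beta-d}\sum_j\frac{|a_j|}{(1+j)^{1+\beta}} .$$

**Proof.** Denote the last sum by $A$; we may assume that $A>0$. The function $F_0=\sum_ja_j\gamma_j$ vanishes on $\Lambda$, and the left side of the inequality is $|F_0(d)|$.

By Lemma 5.1, $|F_0(s)|\le A(C\sigma)^\sigma|1+s|^7$ for $\sigma\ge\beta$. Also $(\sigma+\beta)^{\sigma+\beta}\le C^{\sigma+1}\sigma^\sigma$ for $\sigma\ge0$. Hence, for a sufficiently large absolute constant $C_2$, the function

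$$F(s)=\frac{F_0(s+\beta)}{A\,C_2^{\,s+1}(1+\beta+s)^7}$$

satisfies the assumptions of Theorem 3.2(a) with the admissible set $E=\Lambda-\beta$.

At $x=d-\beta$ we have $\psi_E(x)=1$. Moreover $L_E(x)\ge W$, because $\psi_E\ge\psi_\Lambda$. Thus $|F(d-\beta)|\le(C/W)^{d-\beta}$, and the assertion follows. $\square$

Apply this theorem to the sequence $Q_*$ of Theorem 2.3, with $d=1$ and $\beta=1/2$. We get

$$1\le CW^{-1/2}\sum_{j\ge1}\frac{\min(j,R)}{(1+j)^{3/2}}\le C\,(R/W)^{1/2}.$$

So $R\ge cW$. Together with $R\ge1$, Lemma 2.1 and Theorem 4.1, this proves (1.5).

**Theorem 5.3.** *For every integer $d\ge C(1+D)$ there is a null vector $h$ with $h_0=1$ and*

$$4^{-d}\sum_{j\le d}|h_j|+2^d\sum_{j>d}(1+j)|h_j|\le1 .\tag{5.2}$$

**Proof.** We may take $C\ge3$.

*Case 1.* Let $d>m$. Then $h_j=(-1)^j\binom{m+1}j$ has the required properties.

*Case 2.* Let $3\le d\le m$. Write the left side of (5.2) as $\sum_j\tau_j|h_j|$, and suppose that the required vector does not exist. Then $|h_0|\le\sum_j\tau_j|h_j|$ for all null vectors. By the Hahn–Banach theorem there are numbers $\xi_j$ with $|\xi_j|\le\tau_j$ such that $h_0=\sum_j\xi_jh_j$ for all null vectors.

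The sequence $a_j=\mathbf 1_{j=0}-\xi_j$ therefore satisfies (2.2). Furthermore,

$$\Big|\sum_j(-1)^j\binom dja_j\Big|\ge1-2^{-d}\ge\frac12,\qquad\sum_j\frac{|a_j|}{(1+j)^3}\le C2^d .$$

Theorem 5.2 with $\beta=2$, together with (3.6), gives $d!\le(C_3(1+D))^d$ for an absolute constant $C_3$. This is false when $d>eC_3(1+D)$. $\square$

The positive and negative parts $h^+,h^-$ of this vector have the same total mass $t$, and $1\le t\le4^d$. The distributions $p=h^+/t$ and $q=h^-/t$ are equivalent and have disjoint supports. By (5.2), each has mass at most $2^{-d}$ beyond $d$. This completes the proof of Theorem 1.3.

These distributions also satisfy $p_0-q_0\ge4^{-d}$. Taking the least permitted $d$ gives $\Delta\ge e^{-C(1+D)}$. This is the lower bound in (1.4) unless $D$ is below a small absolute constant. In that case $R\ge c/D\ge2$, so

$$\Delta=1-1/R\ge e^{-2/R}\ge e^{-CD}.$$

Theorem 1.1 is proved.

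## 6. The gap under the unimodality condition

**Proof of Theorem 1.2.** Let $p,q$ be equivalent and satisfy (1.2). Then $p_j,q_j\le1/(|M-j|+1)$. For $h=p-q$, splitting the sum at $j=M/2$ gives

$$B\le\sum_{j\ge0}\frac1{(|M-j|+1)(1+j)^2}\le\frac C{M+1}.$$

Theorem 4.2 with $j=0$ yields the upper bound.

For the lower bound, take $h$ from Theorem 5.3 with the least permitted $d$. By (5.2),

$$\sum_j(1+j)|h_j|\le(d+1)4^d\le8^d .$$

As in [19], we build unimodal sequences from constant blocks. Let $J_j$ be the set of integers between $j$ and $M$, inclusive, and let $J_j'=J_j\setminus\{j\}$. The indicators of these sets satisfy (1.2), and hence so do

$$u=\sum_j\big(h_j^+\mathbf 1_{J_j}+h_j^-\mathbf 1_{J_j'}\big),\qquad v=\sum_j\big(h_j^+\mathbf 1_{J'_j}+h_j^-\mathbf 1_{J_j}\big).$$

We have $u-v=h$. Thus $u$ and $v$ have the same total mass $t$, and

$$0<t\le\sum_j(|M-j|+1)|h_j|\le(M+1)\,8^d .$$

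The distributions $u/t$ and $v/t$ are equivalent and satisfy (1.2). Their probabilities at 0 differ by $1/t\ge c\,e^{-CD}/(M+1)$. $\square$

**Remark 6.1.** For $M\ge1$ the ratio of the unimodal bounds is at most $1+1/M$, since $p_0\le1/(M+1)$. For $M=0$ its largest value lies between $R/2$ and $R$.

To see the latter, let $\nu'$ be uniform on $\{0,\dots,\nu\}$, given $\nu$. The distribution of $\nu'$ is nonincreasing and has binomial moments $S_k/(k+1)$. Moreover, $\frac12P(\nu\ge1)\le P(\nu'\ge1)\le P(\nu\ge1)$. Apply this transformation to a pair of distributions attaining $R$.

**Remark 6.2.** If $1\notin K$, then $(1,-1,0,\dots,0)$ is a null vector. Hence $\Delta=1$, and the construction above gives $\frac1{3(M+1)}\le\Delta_M\le\frac1{M+1}$. So (1.4) and Theorem 1.2 remain true in this case, with $m=D=0$.

## 7. Application to the choice of the moments

Suppose first that only the number $\kappa=|K|<n$ of moments is prescribed. Then

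$$\theta_j\ge\exp\Big(-2\sum_{k=m+1}^\kappa\frac1k\Big)\ge\frac{m^2}{\kappa^2},$$

so $D\le\kappa^2/n$, with equality for the first $\kappa$ orders. No other choice of orders improves $\log(1/\Delta)$ by more than a constant factor.

Suppose next that the orders are taken from a fixed infinite set.

**Corollary 7.1.** *Let $\mathcal K$ be a set of positive integers containing 1, and let $K=\mathcal K\cap\{1,\dots,n\}$. Assume that $\sum_{k\in\mathcal K,\,k\le j}1/k=\alpha\log j+O(1)$. Then, for $n\ge2$ and up to constant factors depending on $\mathcal K$, the ratio $R$ equals*

$$n^{1-2\alpha}\ \ \text{if }\alpha<\tfrac12,\qquad\log n\ \ \text{if }\alpha=\tfrac12,\qquad1\ \ \text{if }\alpha>\tfrac12 .$$

**Proof.** The $j$th term in (1.5) is of the order $j^{-2\alpha}$. Formula (1.5) also holds trivially when no order is missing. $\square$

More generally, for any $\mathcal K$ containing 1, the ratio $R$ stays bounded as $n\to\infty$ exactly when Fuchs's integral over the missing orders converges. This criterion is the counterpart of the uniqueness theorems in [1, 3, 9]. Theorem 1.1 adds the order of $R$ and of $\log(1/\Delta)$ for each finite $n$, uniformly in $K$.

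## 8. Examples

**Example 1.** Table 1 lists the order of $R$, given by (1.5), for several sets of orders. For the primes we use Mertens' estimate.

| Known orders $k\le n$ | Order of $R$ |
|---|---|
| $1,\dots,m$ | $1+n/m^2$ |
| $1$ and $a,a+1,\dots,b$, where $3\le a\le b\le n$ | $a+na^2/b^2$ |
| squares | $n$ |
| $1$ and the primes | $n/\log^2n$ |
| $k\equiv1\pmod 3$ | $n^{1/3}$ |
| odd numbers | $\log n$ |
| numbers not divisible by 3 | $1$ |

*Table 1*

**Example 2.** Let $1\le m<n$. If the missing orders are $m+1,m+4,m+7,\dots$, then $\theta_j\asymp(m/j)^{4/3}$ for $j>m$, and

$$\log(1/\Delta)\asymp m .$$

Thus, after the first $C\log(2/\varepsilon)$ orders, every third binomial moment can be left out and the bounds still differ by at most $\varepsilon$, however large $n$ is.

If the missing orders are $m+1,m+3,m+5,\dots$, then $\theta_j\asymp m/j$ for $j>m$, and

$$\log(1/\Delta)\asymp\frac m{\log(2n/m)} .$$

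In this case the gap tends to 1 as $n\to\infty$, for every fixed $m$.

**Example 3.** We illustrate Section 2 with $n=4$ and $K=\{1,3\}$. The sequence $Q_*(j)=j-\frac34\binom j3$ takes the values $1,2,\frac94,1$ at $j=1,\dots,4$, so $R\le9/4$. The distributions

$$p=\big(\tfrac59,0,0,\tfrac49,0\big),\qquad q=\big(0,\tfrac89,0,0,\tfrac19\big)$$

both have $S_1=4/3$ and $S_3=4/9$. Hence $R=9/4$ and $\Delta=5/9$.

## References

[1] R.P. Agnew, On sequences with vanishing even or odd differences. *Amer. J. Math.*, 66: 339–340 (1944).

[2] J.M. Anderson, K.G. Binmore, Closure theorems with applications to entire functions with gaps. *Trans. Amer. Math. Soc.*, 161: 381–400 (1971).

[3] R.P. Boas, H. Pollard, Properties equivalent to the completeness of $\{e^{-t}t^{\lambda_n}\}$. *Bull. Amer. Math. Soc.*, 52: 348–351 (1946).

[4] E. Boros, A. Prékopa, Closed form two-sided bounds for probabilities that at least r and exactly r out of n events occur. *Math. Oper. Res.*, 14: 317–342 (1989).

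[5] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka, Bounds for small-error and zero-error quantum algorithms. *Proc. 40th IEEE FOCS*, 358–368 (1999).

[6] X. Chen, S. He, B. Jiang, C.T. Ryan, T. Zhang, The discrete moment problem with nonconvex shape constraints. arXiv:1708.02079 (2017).

[7] D.A. Dawson, D. Sankoff, An inequality for probabilities. *Proc. Amer. Math. Soc.*, 18: 504–507 (1967).

[8] R. de Wolf, A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. arXiv:0802.1816 (2008).

[9] W.H.J. Fuchs, On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.*, 42: 91–105 (1946).

[10] A. Gao, W. Gao, A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797 (2026).

[11] I. Gessel, G. Viennot, Binomial determinants, paths, and hook length formulae. *Adv. Math.*, 58: 300–321 (1985).

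[12] R.C. Jones, L.A. Karlovitz, Equioscillation under nonuniqueness in the approximation of continuous functions. *J. Approx. Theory*, 3: 138–145 (1970).

[13] J. Kahn, N. Linial, A. Samorodnitsky, Inclusion-exclusion: exact and approximate. *Combinatorica*, 16: 465–477 (1996).

[14] P. Kaski, H. Mannila, C.K. Mohapatra, Optimal union probability interval is NP-hard. arXiv:2605.03556 (2026).

[15] S.M. Kwerel, Most stringent bounds on aggregated probabilities of partially specified dependent probability systems. *J. Amer. Statist. Assoc.*, 70: 472–479 (1975).

[16] N. Linial, N. Nisan, Approximate inclusion-exclusion. *Combinatorica*, 10: 349–365 (1990).

[17] D.J. Newman, A Müntz–Jackson theorem. *Amer. J. Math.*, 87: 940–944 (1965).

[18] A. Prékopa, Boole-Bonferroni inequalities and linear programming. *Operations Research*, 36: 145–162 (1988).

[19] A. Prékopa, M. Subasi, E. Subasi, Sharp bounds for the probability of the union of events under unimodality condition. *Eur. J. Pure Appl. Math.*, 1: 60–81 (2008).

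[20] A.A. Sherstov, Approximate inclusion-exclusion for arbitrary symmetric functions. *Comput. Complexity*, 18: 219–247 (2009).

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence, 1975.
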